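# THE NUMERICAL RANK OF GAUSSIAN STATE SPACE DUALITY ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In random query–key models, State Space Duality (SSD) attention spreads its spectral mass over many directions. Can this be strengthened to say that no direction is lost? We show that in general it cannot, and we count the lost directions. Take independent Gaussian queries and keys, with any sequence length $\ell\ge2$ and head dimension $d\ge2$, and let $h\ge C\log(\ell d)$. With high probability, every sequence of scalar gates, even one chosen after seeing the queries and keys, leaves at least
$$\tfrac12\left(d+m-\sqrt{d^2+m^2}\right)-O\!\left(1+\ell\log(\ell d)/h^2\right)$$
singular values below $e^{-h}$. Here $m$ is a memory length determined by $\ell$, $h$ and the product of the gates. Constant decay attains this bound, and for constant decay we find the exponential rate of each small singular value in closed form. The same results hold for gated delta-rule transitions. A rank-two example shows that exponential loss also occurs, with positive probability, when queries and keys share a random token frame.

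## 1 INTRODUCTION

Linear attention, Mamba-2 and RetNet mix tokens through a lower-triangular matrix $\mathbf M=\mathbf L\odot\mathbf{QK}^\top$ (Dao & Gu, 2024). Anonymous (2026) proves non-collapse theorems for this matrix. In that paper's Gaussian model with $d$ proportional to $\ell$, the matrix has algebraic rank $\ell$ and entropy effective rank $\Theta_{\mathbb P}(\ell)$. Its eigenvalues are at worst polynomially small, and the mask satisfies $\|\mathbf L^{-1}\|\le2$. These facts suggest a stronger conclusion: does $\mathbf M$ preserve *every* token direction up to a polynomial factor?

We study this question through the *numerical nullity*
$$N(\varepsilon):=\#\{j:s_j(\mathbf M)<\varepsilon\},$$
where $s_1\ge\dots\ge s_\ell$ are the singular values. The numerical rank at tolerance $\varepsilon$ is $\ell-N(\varepsilon)$. Stable and effective ranks do not determine it, because they give almost no weight to the bottom of the spectrum.

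Our main setting is the Gaussian model. Up to an explicit error, the least possible nullity is the inradius of a right triangle whose legs are the head dimension and the memory length. Thus longer memory forces more directions to be lost. When $d$ is proportional to $\ell$, causal linear attention has $\Theta(\ell/\log\ell)$ singular values below $\ell^{-A}$ for every large fixed $A$, and its smallest singular value is $2^{-\ell+o(\ell)}$.

We then turn to the low-rank model of Anonymous (2026). There, rank two already allows an exponentially small singular value, even though the hypotheses of the non-collapse theorems hold.

### 1.1 Related Work

Anonymous (2026) bounds rank proxies of SSD attention and asks how the spectrum behaves under the gated delta rule. Li & Yao (2026) study rank proxies of softmax attention. Nazari & Rusch (2026) study the effective rank of the recurrent state, which is a different matrix from $\mathbf M$.

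The closest result on conditioning is due to Viswanath & Trefethen (1998). They show that an $\ell\times\ell$ triangular matrix with independent Gaussian entries has condition number $2^{\ell+o(\ell)}$. Their constant is the first of our rates when $d\to\infty$ and there is no decay. The link between nearly null vectors and an index is classical for Toeplitz matrices (Böttcher & Silbermann, 1999). For disordered chains of fixed width, Graf & Shapiro (2018) express such an index through the signs of Lyapunov exponents.

Our proofs borrow three ideas. Computing Lyapunov exponents of isotropic products from one-step volume changes is the method of Newman (1986). Splitting a product by intersecting a forward and a backward flag comes from multiplicative ergodic theory (Ruelle, 1979). Counting small eigenvalues of a scalar chain by the oscillations of a random walk is due to Bovier & Faggionato (2008) and Kotowski & Virág (2017), and our Lemma 3 is a version of their comparison.

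The critical asymptotics in Theorem 2(iii) are an instance of the singularity of Dyson (1953). Its multichannel form, including a dependence on parity, appears in the physics literature (Brouwer et al., 2000; Grabsch & Texier, 2016). We use it here to show that an error term is necessary.

### 1.2 Structured Masked-Attention Model

Let $q_t,k_t\in\mathbb R^d$ be the rows of $\mathbf Q,\mathbf K\in\mathbb R^{\ell\times d}$. Given *gates* $a_t\in(0,1]$ and *erase strengths* $\beta_t\in[0,2]$, set
$$A_t=a_t\left(I-\beta_t\frac{k_tk_t^\top}{|k_t|^2}\right),\qquad M_{ij}=\mathbf 1_{\{i\ge j\}}\,q_i^\top A_i\cdots A_{j+1}k_j. \tag{1}$$
An empty product is the identity. This family contains the following mixers.

1. **Causal linear attention** (Katharopoulos et al., 2020): $a_t=1$ and $\beta_t=0$.
2. **RetNet** (Sun et al., 2023): $a_t=\gamma$ and $\beta_t=0$.
3. **Mamba-2** (Dao & Gu, 2024): $a_t$ is arbitrary and $\beta_t=0$.
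4. **The gated delta rule** (Yang et al., 2025): both sequences are arbitrary. Its usual normalization also rescales rows and columns; see Remark 1.

### 1.3 Contribution

- **A sharp lower bound on nullity.** In the Gaussian model, Theorem 1 bounds $N(e^{-h})$ from below for all gates at once, whenever $h\ge C\log(\ell d)$. Constant decay attains the bound up to the stated error.
- **Exact rates and thresholds.** For constant decay in the same model, Theorem 2 identifies which singular values are exponentially small and gives their rates.
- **A reduction uniform in the head dimension.** Theorem 3 reduces the bottom of the spectrum to $d-1$ explicit scalar walks. It loses only a fixed power of $\ell d$, so $d$ may grow with $\ell$. To our knowledge, neither this reduction nor the nullity law was known.

## 2 THEORY OF NUMERICAL RANK LOSS

Throughout, $\Lambda:=\log(\ell d)$ and $\|\cdot\|$ is the operator norm. The letters $C,C_1,C_2,\dots$ denote absolute constants, each at least one.

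### 2.1 I.I.D. Gaussian Query–Key Model

**Assumption 1** (Gaussian factors). *We have $\ell,d\ge2$, and the vectors $q_1,k_1,\dots,q_\ell,k_\ell$ are independent with law $N(0,I_d/d)$.*

This is Assumption 4 of Anonymous (2026) with unit scales. We do not require the mask to be independent of the factors. The appendix constructs a single event $\mathcal E$, determined by $(\mathbf Q,\mathbf K)$, with
$$\mathbb P(\mathcal E)\ge1-(\ell d)^{-2}.$$
Statements made "on $\mathcal E$" hold simultaneously for all admissible gates, erase strengths and thresholds.

#### 2.1.1 Numerical Nullity

For $h>0$, define the total forgetting $D$, the memory length $m$ and the number $\rho$ by
$$D:=\sum_{t=2}^{\ell}\log\frac1{a_t},\qquad m:=\frac{\ell-1}{h+D},\qquad \rho:=\frac{d+m-\sqrt{d^2+m^2}}2. \tag{2}$$

**Theorem 1** (Nullity law). *Under Assumption 1, the following hold on $\mathcal E$ for every $h\ge C\Lambda$.*

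*(i) For all gates and erase strengths,*
$$N(e^{-h})\ge\rho-C\left(1+\frac{\ell\Lambda}{h^2}\right).$$

*(ii) If $a_t\equiv\gamma\in(0,1]$, then for all erase strengths,*
$$\left|N(e^{-h})-\rho\right|\le C\left(1+\frac{\ell\Lambda}{h^2}\right).$$

The number $\rho$ lies between $0.29\min(d,m)$ and $\min(d,m)/2$. For a given amount of total forgetting, neither selective gating nor delta-rule erasure can improve on constant decay by more than the error term.

#### 2.1.2 Individual Singular Values

Define
$$g(x):=\sum_{j\ge0}\frac{(-1)^j}{x+j}=\int_0^\infty\frac{e^{-xu}}{1+e^{-u}}\,du\qquad(x>0).$$
For $1\le p<d$, put
$$\lambda_p:=g(p)-g(d-p),\qquad v_p:=-g'(p)-g'(d-p),\qquad \bar p:=\min(p,d-p). \tag{3}$$
The sequence $\lambda_p$ is strictly decreasing, and $g(1)=\log2$.

**Theorem 2** (Rates and thresholds). *Under Assumption 1, let $a_t\equiv\gamma\in(0,1]$, with arbitrary erase strengths. Put $\mu_p=\lambda_p+\log\gamma$ for $p<d$, and $\mu_p=-\infty$ for $p\ge d$.*

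*(i) On $\mathcal E$, for every $1\le p\le\ell$,*
$$\left|\log_+\frac1{s_{\ell+1-p}(\mathbf M)}-(\ell-1)(\mu_p)_+\right|\le C\left(\sqrt{\ell\Lambda}+\Lambda\right).$$

*(ii) Suppose $\bar p^{\,2}|\mu_p|\ge\eta$ for all $p<d$, where $0<\eta\le1$. Then, on $\mathcal E$,*
$$N\big((\ell d)^{-C/\eta}\big)\le\#\{p:\mu_p>0\}.$$

*(iii) Fix $d$ and $\gamma$ such that $\mu_p=0$ for some $p$. If $\ell\to\infty$, $h/\log\ell\to\infty$ and $h/\sqrt\ell\to0$, then*
$$N(e^{-h})=(1+o_{\mathbb P}(1))\,\frac{v_p\,\ell}{2h^2}.$$

At fixed $d$, one more singular value becomes exponentially small each time $\gamma$ rises past a threshold $e^{-\lambda_p}$. For example, $d=64$ and $\gamma=31/32$ give twelve. Part (iii) shows that the error in Theorem 1 cannot in general be reduced by more than the factor $\Lambda$.

For causal linear attention at fixed $d$, exactly $\lfloor(d-1)/2\rfloor$ singular values are exponentially small. The remaining ones depend on parity. For odd $d$, part (ii) applies with $\eta=1/8$, so all the others are at least $(\ell d)^{-C}$. For even $d$, part (iii) applies with $p=d/2$, so a growing number of them are smaller than every power of $\ell$.

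**Corollary 1** (Proportional regime). *Under Assumption 1, let $\ell\to\infty$ with $\ell/d\to\tau\in(0,\infty)$.*

*(i) For causal linear attention, $N(e^{-h})=(1+o_{\mathbb P}(1))\,\ell/(2h)$ whenever $h/\log\ell\to\infty$ and $h/\ell\to0$. For every sufficiently large fixed $A$, $N(\ell^{-A})=\Theta_{\mathbb P}(\ell/\log\ell)$.*

*(ii) For fixed $p$ and fixed constant decay $\gamma$,*
$$s_{\ell+1-p}(\mathbf M)^{1/\ell}\xrightarrow{\ \mathbb P\ }\min\{1,\,e^{-g(p)}/\gamma\}.$$

This is the regime in which Theorem 7 of Anonymous (2026) gives linear effective rank. The smallest singular value is exponentially small precisely when $\gamma>1/2$. For $\gamma=1$, the first three limits in (ii) are $1/2$, $2/e$ and $\sqrt e/2$.

#### 2.1.3 Selective Gates

Both theorems follow from a description that is valid for arbitrary gates. Put
$$c_t:=q_t^\top k_t,\qquad \Pi_t:=I-\frac{k_tq_t^\top}{c_t}.$$
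Thus $\Pi_t$ projects onto $q_t^\perp$ along $k_t$. For $1\le p<d$, let $F_1^p=\operatorname{span}(e_1,\dots,e_p)$, and let $F_t^p=\Pi_tF_{t-1}^p$ for $t\ge2$. Almost surely $k_t\notin F_{t-1}^p$, so these spaces have dimension $p$.

Define $r_{p,t}>0$ by requiring that $\Pi_t$ multiply $p$-dimensional volume on $F_{t-1}^p$ by $r_{1,t}\cdots r_{p,t}$.

**Proposition 1** (Exact expansion factors). *Under Assumption 1, the variables $r_{p,t}$, for $1\le p<d$ and $2\le t\le\ell$, are mutually independent. Moreover,*
$$r_{p,t}^2\overset d=\frac{\operatorname{Beta}\big(\tfrac{d-p}2,\tfrac12\big)}{\operatorname{Beta}\big(\tfrac p2,\tfrac12\big)},$$
*with independent numerator and denominator. The mean and variance of $\log r_{p,t}$ are $\lambda_p$ and $v_p$.*

For a real sequence $W(1),\dots,W(\ell)$ and $h>0$, define the number of *$h$-peaks*, $\operatorname{pk}_h(W)$, as the largest $n$ for which there are times $j_1<i_1<\dots<j_n<i_n$ with
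$$W(i_b)-W(j_b)>h\quad(b\le n),\qquad W(i_b)-W(j_{b+1})>h\quad(b<n).$$

**Theorem 3** (Reduction to scalar walks). *Under Assumption 1, let $W_p(t)=\sum_{u=2}^t\log(a_ur_{p,u})$. On $\mathcal E$, for all gates, all erase strengths and all $h>C_1\Lambda$,*
$$\sum_{p=1}^{d-1}\operatorname{pk}_{h+C_1\Lambda}(W_p)\ \le\ N(e^{-h})\ \le\ \sum_{p=1}^{d-1}\operatorname{pk}_{h-C_1\Lambda}(W_p). \tag{4}$$

The erase strengths appear in neither bound. The delta rule changes the state only along $k_t$, and $\Pi_t$ annihilates that direction. This is an instance of the control-theoretic principle that state feedback preserves zero dynamics.

*Remark 1 (Normalization).* Suppose the rows and columns of $\mathbf M$ are multiplied by numbers with modulus in $[(\ell d)^{-c},(\ell d)^c]$. Each $\log s_j$ then moves by at most $2c\Lambda$. Hence (4) and its consequences persist, with constants depending on $c$. This covers other Gaussian scales, unit-normalized queries and keys, and tolerances measured relative to $\|\mathbf M\|$. It also covers write strengths and step sizes in the stated range.

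### 2.2 Low-Rank Model

Consider Assumptions 1 and 2 of Anonymous (2026), with both ranks and the head dimension equal to two. Specifically, let
$$\mathbf Q=\sqrt\ell\,\mathbf UV_Q^\top,\qquad \mathbf K=\sqrt\ell\,\mathbf UV_K^\top,$$
where $\mathbf U$ is a uniform orthonormal two-frame in $\mathbb R^\ell$, the matrices $V_Q,V_K$ are Haar on $O(2)$, and all three are independent. With a RetNet mask, the hypotheses of Theorems 2(ii) and 3 of that paper hold.

**Theorem 4** (Exponential loss at rank two). *In this model, fix $\gamma\in(0,1]$ and take $a_t\equiv\gamma$ and $\beta_t\equiv0$. Condition on $V_Q^\top V_K$ being the rotation by an angle $\phi$ with $0<2|\cos\phi|<\gamma$. Then*
$$s_\ell(\mathbf M)\le\left(\frac{2|\cos\phi|}{\gamma}\right)^{\ell}e^{o_{\mathbb P}(\ell)}.$$
*The set of such rotations has probability $\pi^{-1}\arcsin(\gamma/2)>0$.*

*Remark 2 (Some misalignment is needed).* If $\mathbf Q=\mathbf K$ and $\beta_t\equiv0$, then
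$$\mathbf M+\mathbf M^\top=(\mathbf L+\mathbf L^\top-I)\odot\mathbf{KK}^\top+\operatorname{diag}(|k_t|^2).$$
The matrix $\mathbf L+\mathbf L^\top-I$ is the covariance of a Gauss–Markov chain, so the first term is positive semidefinite. Therefore $s_\ell(\mathbf M)\ge\frac12\min_t|k_t|^2$, and Theorem 1 cannot extend to arbitrary factors.

## 3 CONCLUSION

Spectral non-collapse of SSD attention cannot in general be upgraded to full numerical rank. In the Gaussian model, the unavoidable loss is given by one formula in the head dimension and the memory length, and constant decay attains it up to the stated error.

These results concern the core mixing matrix in the stated random models. They do not cover trained checkpoints, additive skip connections or channel-wise gates. The constants are not optimized, so we make no claim about a particular floating-point precision.

## PROOF ROADMAP

**Reduction.** Appendix A passes from $\mathbf M$ to the recurrence that recovers its input from its output, and splits that recurrence into scalar ones. This proves Proposition 1 and Theorem 3.

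**Counting.** Appendix B compares each scalar walk with its linear drift. This proves Theorems 1 and 2 and Corollary 1.

**Low rank.** Appendix C evaluates the same recurrence directly in the plane.

## A REDUCTION DETAILS

**Roadmap.** We replace $\mathbf M$ by a block bidiagonal matrix, diagonalize its blocks, and count the small singular values of each resulting scalar matrix.

Call $X$ and $Y$ *$R$-equivalent* if $X=UYV$ with $\|U^{\pm1}\|,\|V^{\pm1}\|\le R$. Their ordered singular values then agree within a factor $R^2$.

### A.1 The Inverse Recurrence

Define $\mathcal B$ on $(\mathbb R^d)^\ell$ by
$$(\mathcal Bx)_t=x_t-a_t\Pi_tx_{t-1},\qquad x_0=0.$$

**Lemma 1** (Deterministic equivalence). *Suppose $|q_t|,|k_t|,|c_t|^{-1}\le R$ for all $t$, where $R\ge2$. Then $\mathcal B$ and $\mathbf M\oplus I_{(d-1)\ell}$ are $(\ell R)^C$-equivalent.*

*Proof.* Let $(\mathcal Ax)_t=x_t-A_tx_{t-1}$. Each $A_t$ is a contraction, so $\|\mathcal A\|\le2$ and $\|\mathcal A^{-1}\|\le\ell$.

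Let $\mathcal Q,\mathcal K,\mathcal C,\Pi$ be block diagonal, with blocks $q_t,k_t,c_t,\Pi_t$ respectively. Then $\mathbf M=\mathcal Q^\top\mathcal A^{-1}\mathcal K$. Since $\Pi_tk_t=0$, we have $\Pi_tA_t=a_t\Pi_t$. Hence
$$\mathcal B=\Pi\mathcal A+\mathcal K\mathcal C^{-1}\mathcal Q^\top.$$

Let $\mathcal J$ be block diagonal, with $t$-th block an orthonormal basis of $q_t^\perp$. Set
$$S=\begin{pmatrix}\mathcal K&\mathcal J\end{pmatrix},\qquad\text{so that}\qquad S^{-1}=\begin{pmatrix}\mathcal C^{-1}\mathcal Q^\top\\ \mathcal J^\top\Pi\end{pmatrix}.$$
Write $Y=\mathcal Q^\top\mathcal A^{-1}\mathcal J$. The identities $\mathcal Q^\top\Pi=0$, $\Pi\mathcal K=0$ and $\Pi\mathcal J=\mathcal J$ give
$$S^{-1}\mathcal B\mathcal A^{-1}S=\begin{pmatrix}\mathcal C^{-1}&\mathcal C^{-1}Y\\0&I\end{pmatrix}\begin{pmatrix}\mathbf M&0\\0&I\end{pmatrix}.$$
The first factor on the right has inverse $\left(\begin{smallmatrix}\mathcal C&-Y\\0&I\end{smallmatrix}\right)$. This factor, $S$, $\mathcal A$ and their inverses all have norm at most $(\ell R)^C$. □

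### A.2 Expansion Factors

Set $F_t^0=\{0\}$, $F_t^d=\mathbb R^d$ and $r_{d,t}=0$. Let $o_t^p$ be a unit vector in $F_t^p$ orthogonal to $F_t^{p-1}$. The signs can be chosen recursively so that
$$\Pi_to_{t-1}^p\in r_{p,t}\,o_t^p+F_t^{p-1}\qquad(1\le p\le d). \tag{5}$$
For $p=d$, this holds because the range of $\Pi_t$ is $F_t^{d-1}$.

*Proof of Proposition 1.* Condition on the tokens before $t$, and use the orthonormal basis $(o_{t-1}^p)_p$. In this basis $q_t$ and $k_t$ are still independent isotropic Gaussians. Thus $(r_{p,t})_p$ is independent of the past, and it remains to find its law. We drop the index $t$.

Split $q=(q',q'')$ and $k=(k',k'')$ after coordinate $p$. The first $p$ columns of $\Pi$ have upper block $X=I_p-k'q'^\top/c$ and lower block $-k''q'^\top/c$. We have
$$\det X=\frac{q''^\top k''}c,\qquad X^\top q'=(\det X)\,q'.$$
The Gram matrix of these columns is $X^\top X+ww^\top$, where $w=|k''|q'/c$. By the matrix determinant lemma,
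$$(r_1\cdots r_p)^2=(\det X)^2+|w|^2=\frac{|k''|^2}{c^2}\left(|q'|^2+\frac{(q''^\top k'')^2}{|k''|^2}\right).$$

The expression in parentheses is the squared length of the orthogonal projection of $q$ onto $\operatorname{span}(k,e_1,\dots,e_p)$. Given $k$, these spaces form a complete flag as $p$ runs from $0$ to $d-1$. The expression therefore equals $\xi_0^2+\dots+\xi_p^2$, where the $\xi_i$ are independent $N(0,1/d)$ variables, independent of $k$. The volume formula also holds for $p=0$, with value one.

Dividing consecutive volumes, and writing $k(i)$ for the coordinates of $k$, gives
$$r_p^2=\frac{\sum_{i>p}k(i)^2}{\sum_{i\ge p}k(i)^2}\cdot\frac{\xi_0^2+\dots+\xi_p^2}{\xi_0^2+\dots+\xi_{p-1}^2}.$$
Ratios of successive partial sums of independent gamma variables with a common scale are independent beta variables. This proves the independence and the stated law.

Finally, put $f(x)=\Gamma(x/2)/\Gamma((x+1)/2)$. The beta integral gives
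$$\mathbb E\,r_p^\theta=\frac{f(d-p+\theta)\,f(p-\theta)}{f(d-p)\,f(p)},\qquad |\theta|<\bar p. \tag{6}$$
The series for the digamma function gives $-(\log f)'=g$. Differentiating the logarithm of (6) at zero yields the mean $\lambda_p$ and the variance $v_p$. □

### A.3 A Splitting with Polynomial Cost

**Lemma 2** (Uniform diagonalization). *With probability at least $1-(\ell d)^{-3}$, there are matrices $Z_1,\dots,Z_\ell$ with $\|Z_t^{\pm1}\|\le(\ell d)^C$ and*
$$\Pi_tZ_{t-1}=Z_t\operatorname{diag}(r_{1,t},\dots,r_{d-1,t},0)\qquad(2\le t\le\ell).$$

*Proof.* Choose an independent uniform flag $H_\ell^1\subset\dots\subset H_\ell^{d-1}$, and set $H_{t-1}^p=\Pi_t^\top H_t^p$. The kernel of $\Pi_t^\top$ is spanned by $q_t$, so dimensions are preserved almost surely. The law of $\Pi_t$ is invariant under orthogonal conjugation. By backward induction, each $H_t^p$ is a uniform $p$-dimensional subspace. It depends only on the terminal flag and the tokens after $t$, so it is independent of $F_t^p$.

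*Bounded projections.* Let $P_t^p$ project onto $F_t^p$ along $(H_t^p)^\perp$, and set $P_t^0=0$ and $P_t^d=I$. If $F$ and $H$ are orthonormal bases of $F_t^p$ and $H_t^p$, then
$$P_t^p=F(H^\top F)^{-1}H^\top.$$
In distribution we may take $H=G(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $d\times p$ matrix independent of $F$. Hence
$$\|P_t^p\|\le\|G\|/s_p(G^\top F).$$

The matrix $G^\top F$ is a standard Gaussian $p\times p$ matrix. Its least singular value is at least $p^{-1/2}$ times the least distance from one column to the span of the others. Each such distance has the law of $|N(0,1)|$. Thus
$$\mathbb P\{s_p(G^\top F)\le\varepsilon\}\le p^{3/2}\varepsilon,\qquad \mathbb P\{\|G\|>x\}\le d^2/x^2.$$
A union bound gives $\max_{t,p}\|P_t^p\|\le(\ell d)^C$ with the required probability. By Fubini's theorem, we can fix a deterministic terminal flag for which this probability bound holds. The event then depends only on $(\mathbf Q,\mathbf K)$.

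*The basis.* The map $\Pi_t$ sends $F_{t-1}^p$ into $F_t^p$, and $(H_{t-1}^p)^\perp$ into $(H_t^p)^\perp$. Therefore $\Pi_tP_{t-1}^p=P_t^p\Pi_t$. Nesting gives $P_t^pP_t^{p'}=P_t^{\min(p,p')}$. So the matrices $E_t^p=P_t^p-P_t^{p-1}$ are mutually annihilating rank-one projections with sum $I$.

Let the $p$-th column of $Z_t$ be
$$z_t^p:=E_t^po_t^p=o_t^p-P_t^{p-1}o_t^p.$$
Since $E_t^p$ vanishes on $F_t^{p-1}$, equation (5) gives
$$\Pi_tz_{t-1}^p=E_t^p\Pi_to_{t-1}^p=r_{p,t}z_t^p.$$

The vectors $o_t^p$ and $P_t^{p-1}o_t^p$ are orthogonal, so $1\le|z_t^p|\le\|E_t^p\|$. If $y^\top$ is the $p$-th row of $Z_t^{-1}$, then $E_t^p=z_t^py^\top$, and so $|y|\le\|E_t^p\|$. It follows that $\|Z_t^{\pm1}\|\le2\sqrt d\max_p\|P_t^p\|$. □

### A.4 Scalar Recurrences

Write $N_X$ for the numerical nullity of a matrix $X$.

**Lemma 3** (Peaks and small singular values). *Let $(Bx)_1=x_1$ and $(Bx)_t=x_t-e^{W(t)-W(t-1)}x_{t-1}$ for $2\le t\le\ell$. For every $h>0$,*
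$$N_B(e^{-h}/\ell)\le\operatorname{pk}_h(W)\le N_B(2e^{-h}).$$

*Proof.* Take times $j_b,i_b$ realizing $n=\operatorname{pk}_h(W)$, and put $j_{n+1}=\ell+1$. The vectors $x^b=e^W\mathbf 1_{[j_b,j_{b+1})}$ have disjoint supports, and $|x^b|\ge e^{W(i_b)}$. Moreover,
$$Bx^b=e^{W(j_b)}e_{j_b}-e^{W(j_{b+1})}e_{j_{b+1}},$$
where the second term is absent for $b=n$. After normalizing $x^b$, both coefficients are smaller than $e^{-h}$. So $|Bx|<2e^{-h}|x|$ for every nonzero $x$ in the span. This proves the second inequality.

For the first inequality, set $\tau_0=1$ and define alternately
$$\tau_{2b-1}=\min\Big\{t>\tau_{2b-2}:W(t)-\min_{[\tau_{2b-2},t]}W>h\Big\},$$
$$\tau_{2b}=\min\Big\{t>\tau_{2b-1}:\max_{[\tau_{2b-1},t]}W-W(t)>h\Big\}.$$
Set the first of these times that does not exist equal to $\ell+1$, and stop there.

Exactly $n$ odd-indexed times are at most $\ell$. Indeed, the minimizers on $[\tau_{2b-2},\tau_{2b-1})$ and the maximizers on $[\tau_{2b-1},\tau_{2b})$ form a sequence of $h$-peaks. Conversely, induction gives $\tau_{2b-1}\le i_b$ and $\tau_{2b}\le j_{b+1}$ for any sequence of $h$-peaks.

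Impose the $n$ linear conditions $x_{\tau_{2b}-1}=0$, and consider the identity
$$e^{-W(t)}x_t-e^{-W(t-1)}x_{t-1}=e^{-W(t)}(Bx)_t,$$
with the second term absent for $t=1$. On $[\tau_{2b},\tau_{2b+1})$, sum it forward from the preceding zero. On $[\tau_{2b-1},\tau_{2b})$, sum it backward from the zero at the right end. In both cases $x_t$ is a signed sum of terms $e^{W(t)-W(s)}(Bx)_s$ with $W(t)-W(s)\le h$. Thus $|x|\le\ell e^h|Bx|$ on a subspace of codimension $n$. The min–max principle finishes the proof. □

*Proof of Theorem 3.* We have $\mathbb E|q_t|^2=\mathbb E|k_t|^2=1$. Conditioning on $k_t$ gives
$$\mathbb P\{|c_t|\le\varepsilon\}\le\varepsilon\sqrt d\;\mathbb E|k_t|^{-1}\le C\varepsilon\sqrt d,$$
where we used $d\ge2$. So Lemma 1 applies with $R=(\ell d)^C$, except with probability at most $(\ell d)^{-3}$.

Let $\mathcal E$ be the intersection of this event with the events of Lemma 2 and of Lemma 4 below. None of them involves the gates or erase strengths. Since $\ell d\ge4$, we have $\mathbb P(\mathcal E)\ge1-(\ell d)^{-2}$.

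On $\mathcal E$, conjugate $\mathcal B$ by $\operatorname{diag}(Z_1,\dots,Z_\ell)$ and reorder the coordinates. The result is $B_1\oplus\dots\oplus B_{d-1}\oplus I_\ell$, where $B_p$ is the matrix of Lemma 3 for $W_p$. This direct sum is therefore $(\ell d)^C$-equivalent to $\mathbf M\oplus I$.

The identity blocks contribute no singular values below one. For $h>2C\Lambda$ we obtain
$$\sum_pN_{B_p}(e^{-h-2C\Lambda})\le N(e^{-h})\le\sum_pN_{B_p}(e^{-h+2C\Lambda}).$$
Lemma 3 gives (4) with $C_1=2C+1$. □

## B COUNTING DETAILS

**Roadmap.** The fluctuations of the $p$-th walk scale as $1/\bar p$, and consecutive drifts differ by order $1/\bar p^{\,2}$. These two facts locate the walks that have a first peak. Summability of $1/\bar p^{\,2}$ controls all additional peaks.

### B.1 Drift and Fluctuations

For $u\ge0$ we have $\frac12\le(1+e^{-u})^{-1}\le\min(1,\frac12e^{u/2})$. The integral for $g$ therefore gives
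$$\frac1{2x}\le g(x)\le\frac1{2x-1}\quad(x>\tfrac12),\qquad \frac1{2x^2}\le-g'(x)\le\frac1{x^2}\quad(x>0). \tag{7}$$
In particular, for odd $d$ we have $|\lambda_p|\ge g(\bar p)-g(\bar p+1)\ge1/(8\bar p^{\,2})$, as used after Theorem 2.

**Lemma 4** (Uniform concentration). *With probability at least $1-(\ell d)^{-3}$, for all $p<d$ and $1\le s<t\le\ell$,*
$$\left|\sum_{u=s+1}^t(\log r_{p,u}-\lambda_p)\right|\le C_2\frac{\sqrt{(t-s)\Lambda}+\Lambda}{\bar p}\le\frac{t-s}{16\bar p^{\,2}}+C_3\Lambda, \tag{8}$$
*where $C_3=4C_2^2+C_2$.*

*Proof.* By (6) and (7), the second derivative of $\log\mathbb E\,r_p^\theta$ is at most $8/\bar p^{\,2}$ for $|\theta|\le\bar p/2$. In that range,
$$\mathbb E\,e^{\theta(\log r_p-\lambda_p)}\le e^{4\theta^2/\bar p^{\,2}}.$$
Take $\theta=\pm\bar p\min\{1/2,\sqrt{\Lambda/(t-s)}\}$. By Markov's inequality, the absolute value of the sum exceeds $10\Lambda/|\theta|$ with probability at most $2e^{-6\Lambda}$. A union bound proves the first inequality. The second follows from the arithmetic–geometric mean inequality. □

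### B.2 The Nullity Law

*Proof of Theorem 1.* Put
$$T=\ell-1,\qquad \Delta=1+\ell\Lambda/h^2,\qquad K=8(C_1+C_3),$$
and assume $h\ge K\Lambda$. The function
$$\varphi(x)=\frac1{2x}-\frac1{2(d-x)}$$
decreases on $(0,d)$. Definition (2) gives $\varphi(\rho)=1/m$ and $\rho\le m/2\le T/(2h)$. By (7),
$$\varphi(p+\tfrac12)\le\lambda_p\le\varphi(p-\tfrac12).$$

*Separation of the drifts.* We claim that if $|p-\rho|\ge K\Delta$, then $\lambda_p-1/m$ has the sign of $\rho-p$, and
$$T\left|\lambda_p-\frac1m\right|\ge\frac T{16\bar p^{\,2}}+2(C_1+C_3)\Lambda. \tag{9}$$
Let $x$ be whichever of $p\pm\frac12$ is closer to $\rho$, and put $\delta=|x-\rho|$. Then $\delta\ge K\Delta/2\ge1$. The sign assertion follows from monotonicity of $\varphi$, and
$$\left|\lambda_p-\frac1m\right|\ge|\varphi(x)-\varphi(\rho)|=\frac\delta{2x\rho}+\frac\delta{2(d-x)(d-\rho)}.$$

We bound this sum in two ways. First, $\rho\le x+\delta$ and $x\le p+\frac12$ give
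$$\frac\delta{2x\rho}\ge\frac1{2x(x+1)}\ge\frac1{8p^2}.$$
The same argument bounds the other term below by $1/(8(d-p)^2)$. So the sum is at least $1/(8\bar p^{\,2})$.

Second, $x\le\rho+\delta$ and $\rho\le T/(2h)$ give
$$\frac\delta{2x\rho}\ge\min\left\{\frac\delta{4\rho^2},\frac1{4\rho}\right\}\ge\min\left\{\frac{\delta h^2}{T^2},\frac h{2T}\right\}\ge\frac{K\Lambda}{2T}.$$
Averaging the two bounds proves (9).

*Part (i).* Let $1\le p\le\rho-K\Delta$. For any gates, (8), (9) and $T/m=h+D$ give
$$W_p(\ell)-W_p(1)\ge T\lambda_p-D-\frac T{16\bar p^{\,2}}-C_3\Lambda>h+C_1\Lambda.$$
Each such walk contributes a peak to the left side of (4). Hence $N(e^{-h})\ge\rho-K\Delta-1$.

*Part (ii).* Now $D=-T\log\gamma$. Let $p\ge\rho+K\Delta$. By (8), an increment of $W_p$ over $n$ steps is at most
$$n\left(\lambda_p+\log\gamma+\frac1{16\bar p^{\,2}}\right)+C_3\Lambda.$$
This expression is affine in $n$. It is at most $h-C_1\Lambda$ at $n=0$, and by (9) also at $n=T$. So these walks contribute nothing to the right side of (4).

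At most $\rho+K\Delta$ walks remain. Suppose one of them has $b\ge1$ peaks at level $h-C_1\Lambda\ge h/2$. It then has $b$ rises and $b-1$ falls of size greater than $h/2$, on nonoverlapping intervals.

If its drift is nonpositive, consider the rises, and otherwise consider the falls. On each of these intervals the centered sum in (8) exceeds $h/2$ in absolute value. Since $C_2\Lambda\le h/4$, each interval has length at least $\bar p^{\,2}h^2/(16C_2^2\Lambda)$. Thus
$$b\le1+\frac{16C_2^2\,\ell\Lambda}{\bar p^{\,2}h^2}.$$
Because $\sum_p\bar p^{\,-2}\le\pi^2/3$, equation (4) gives $N(e^{-h})\le\rho+C\Delta$. □

### B.3 Rates and Thresholds

*Proof of Theorem 2.* The walk $W_p$ has drift $\mu_p$.

*Part (i).* By (8), every increment of $W_p$ is within $\delta=C_2(\sqrt{\ell\Lambda}+\Lambda)$ of its mean. For $h>\delta$, no move larger than $h$ can oppose the drift, so $W_p$ has at most one $h$-peak. It has one if $T\mu_p>h+\delta$, and none if $T\mu_p\le h-\delta$.

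Put $\delta'=\delta+C_1\Lambda$. For $h>\delta'$, equation (4) yields
$$\#\{p:T\mu_p>h+\delta'\}\le N(e^{-h})\le\#\{p:T\mu_p>h-\delta'\}.$$
Since $\mu_p$ decreases in $p$, this proves (i) with error at most $2\delta'$.

*Part (ii).* A move against the drift over $n$ steps has size at most
$$C_2\frac{\sqrt{n\Lambda}}{\bar p}+C_2\Lambda-\frac{\eta n}{\bar p^{\,2}}\le\left(\frac{C_2^2}{4\eta}+C_2\right)\Lambda.$$
Above this level, a walk with positive drift has at most one peak, and a walk with negative drift has none. Apply (4).

*Part (iii).* By the argument for (ii), the walks with nonzero drift contribute at most $d$ peaks in total. Also $h\pm C_1\Lambda\sim h$. It therefore suffices to prove the stated asymptotics for $\operatorname{pk}_h(W_p)$, where $W_p$ has independent, identically distributed centered steps of variance $v_p$.

Extend this walk to infinite time, and use the times $\tau_b$ from Lemma 3. By the strong Markov property, the gaps $\tau_b-\tau_{b-1}$ are independent, and their laws alternate between two distributions.

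By Donsker's theorem, each gap multiplied by $v_p/h^2$ converges in law to the time at which Brownian motion first exceeds its running minimum by one. By Lévy's theorem, this time has the law of the exit time from $[-1,1]$, whose mean is one.

In each block of $\lceil h^2\rceil$ steps, the walk makes the required move with probability bounded away from zero. So the rescaled gaps have uniformly exponential tails. Each gap consequently has mean $(1+o(1))h^2/v_p$ and variance $O(h^4)$.

Since $\ell/h^2\to\infty$, Chebyshev's inequality shows that $(1+o_{\mathbb P}(1))v_p\ell/h^2$ gaps are completed by time $\ell$. The number of peaks is half this number, up to rounding. □

*Proof of Corollary 1.* In (i), we have $m=(\ell-1)/h=o(d)$, so $\rho\sim\ell/(2h)$. The error in Theorem 1, divided by $\rho$, is $O(h/\ell+\Lambda/h)$. This tends to zero in the first case, and is at most $1/2$ for large $A$ and $\ell$ in the second.

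For (ii), divide Theorem 2(i) by $\ell$. Then use $g(d-p)\to0$ and the bound $\|\mathbf M\|\le(\ell d)^C$, which holds on $\mathcal E$. □

## C LOW-RANK MODEL DETAILS

**Roadmap.** In the plane, a product of the projections $\Pi_t$ reduces to a product of cosines. We evaluate this product by a second-moment argument.

*Proof of Theorem 4.* Let $z_t$ be the rows of $\sqrt\ell\,\mathbf U$, and let $O=V_Q^\top V_K$. The scores are $z_i^\top Oz_j$, so we may take $q_t=O^\top z_t$ and $k_t=z_t$. Then $c_t=|z_t|^2\cos\phi$.

For $x\perp q_{t-1}$, the vector $\Pi_tx$ is orthogonal to $q_t$ and satisfies $\det(\Pi_tx,k_t)=\det(x,k_t)$. Hence
$$|\Pi_tx|=|x|\,\frac{|\cos\angle(q_{t-1},k_t)|}{|\cos\phi|}.$$
Put $X_t=\log|\cos\angle(q_{t-1},k_t)|$. The $(\ell,1)$ block of $\mathcal B^{-1}$ is $\gamma^{\ell-1}\Pi_\ell\cdots\Pi_2$. Applying it to a unit vector orthogonal to $q_1$ gives
$$\log\|\mathcal B^{-1}\|\ge(\ell-1)\log\frac\gamma{|\cos\phi|}+\sum_{t=2}^\ell X_t. \tag{10}$$

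For $\ell\ge14$, the $4\times2$ matrix $Z$ formed by any four of the rows $z_t$ has density proportional to
$$\det\left(I_2-Z^\top Z/\ell\right)^{(\ell-7)/2}$$
on $\{Z^\top Z\prec\ell I_2\}$. This is the density of a block of a Haar orthogonal matrix (Eaton, 1989, Chapter 7). The displayed function converges pointwise to $e^{-\|Z\|_F^2/2}$ and is bounded by $e^{-\|Z\|_F^2/4}$.

For independent Gaussian rows, the angle in $X_t$ is uniform, and $\mathbb E X_t=-\log2$. Dominated convergence therefore gives
$$\mathbb EX_2\to-\log2,\qquad \mathbb EX_2^2=O(1),\qquad \operatorname{Cov}(X_2,X_4)\to0.$$
The rows are exchangeable, so Chebyshev's inequality gives $\ell^{-1}\sum_tX_t\to-\log2$ in probability.

We always have $|z_t|\le\sqrt\ell$. The density bound also gives $\min_t|z_t|\ge1/\ell$ with probability $1-O(1/\ell)$. On this event, Lemma 1 applies with $R=\ell^2/|\cos\phi|$. Together with (10), it gives the stated bound on $s_\ell(\mathbf M)$.

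Finally, $O$ is a rotation with probability $1/2$, and its angle is then uniform. The condition $2|\cos\phi|<\gamma$ has conditional probability $(2/\pi)\arcsin(\gamma/2)$. □
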